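# Cross-Validated Shrinkage Tyler Beamforming: Oracle Performance for Every Covariance Matrix and Convergence of the Retuned Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes MVDR beamformers built on the shrinkage Tyler's estimator (STE) when the shrinkage factor is retuned by cross validation at every iteration. Xie *et al.* introduced this scheme as STE-CV-II, observed near-oracle performance, and left its existence and convergence open. We show that its behavior changes when the dimension $N$ exceeds the sample size $L$. For $N\le L$ and large effective rank, every iterate is near-oracle. For every $N>L$ with $L$ large, there are scenes in which it stays arbitrarily far from the oracle forever. We repair it by changing the starting point and the search interval. Up to an expected loss of $L^{-1/3}$ times a power of $\log L$, the repaired estimator matches an optimally loaded beamformer that knows all the textures. The bound is uniform over the dimension, covariance matrix, target, steering vector and textures. When the oracle loading is nondegenerate, we also prove that STE-CV-II has a solution and that the repaired iteration converges to it geometrically.

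## I. Introduction

The minimum variance distortionless response (MVDR) beamformer [2] passes a known signal unchanged and suppresses the disturbance as far as possible. It needs the covariance matrix (CM) of the disturbance, which must be learned from $L$ samples of dimension $N$. With Gaussian data, the sample covariance matrix needs about $2N$ samples to come within 3 dB of the optimum [3].

Radar training sets are often smaller, and their power fluctuates from cell to cell. Shrinkage toward a target matrix addresses the first difficulty [4], and Tyler's estimator [5] addresses the second. The shrinkage Tyler's estimator (STE) combines them. For a fixed shrinkage factor, its existence, uniqueness and computation are well understood [6]–[8].

Xie, He, Tong, Li and Xi [1] proposed to choose the factor by leave-one-out cross validation (LOOCV) of the output power. Their STE-CV-II repeats this choice inside each Tyler iteration, so the sample weights and the factor depend on each other. They supported its near-oracle performance by simulation and posed its existence and convergence as an open problem.

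Existing theory does not settle either matter. Couillet and McKay [9] showed that the STE behaves like a shrunk Gaussian sample covariance matrix, which yields consistent tuning rules [10]. These results assume $N/L\to c$ and a CM of bounded norm, and so exclude very strong interference. Further results on Tyler-type estimators [11]–[14] do not treat retuning. For unweighted data, cross validation of ridge regression is consistent in proportional regimes [15], and dimension-free risk and cross-validation bounds are available with errors that depend on the spectrum and the penalty [16], [17]. Here the weights are functions of the very samples that are left out.

Our contributions are as follows.

- We show that the STE weights recover the textures, with an accuracy that does not depend on the CM (Proposition 2).
- We give a modified iteration, STE-CV-III, with an oracle inequality that places no condition on the dimension, CM, target, steering vector or textures (Proposition 3). This is the main result.
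- We prove that STE-CV-II has a solution whenever the oracle loading is nondegenerate, and we establish geometric convergence to it (Proposition 5).
- For the published STE-CV-II, we prove near-oracle performance when $N\le L$ and the effective rank is large (Proposition 4). We show that this fails for $N>L$, even with a bounded condition number (Proposition 6).

Section II sets up the problem. Sections III and IV treat Gaussian and compound Gaussian data. Section V gives the counterexample, and Section VI concludes. Proofs are in the appendices.

## II. Problem Formulation

### A. Mathematical Model

The training samples are
$$y_l=\sqrt{\tau_l}\,x_l\in\mathbb C^N,\qquad l=1,\dots,L,$$
where the speckles $x_l$ are i.i.d. $\mathcal{CN}(0,R)$ with $R\succ0$. The textures $\tau_l>0$ are arbitrary and may depend on the speckles.

For a steering vector $s$, an estimate $\widehat R$ gives the weight $w=\widehat R^{-1}s/(s^H\widehat R^{-1}s)$. As in [1], its performance is
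$$\mathrm{SL}(\widehat R)=\frac{\sigma^2}{w^HRw}\in(0,1],\qquad \sigma^2=\frac1{s^HR^{-1}s}.$$

Let $X=[x_1,\dots,x_L]$ and let $T\succ0$ be the shrinkage target. Our benchmark is
$$\mathrm{SL}^\star=\sup_{\lambda>0}\mathrm{SL}_G(\lambda),\qquad \mathrm{SL}_G(\lambda)=\mathrm{SL}(XX^H+\lambda T).\tag{1}$$
This oracle removes the textures exactly and uses $R$ to select the best loading for the realized data.

### B. Covariance (Scatter) Matrix Estimator

Let $\mathcal S=(\max(0,1-L/N),1)$. For $\rho\in\mathcal S$, the STE $\widehat R(\rho)$ is the almost surely unique solution [6], [7] of
$$\widehat R=(1-\rho)\frac NL\sum_l\frac{y_ly_l^H}{y_l^H\widehat R^{-1}y_l}+\rho T.\tag{2}$$
For $N<L$, the value $\rho=0$ gives Tyler's estimator, which is unique up to scale [5], [18].

For positive weights $u$, put $S(u)=\sum_lu_lx_lx_l^H$. Let $w(u,\lambda)$ be the MVDR weight formed from $S(u)+\lambda T$, and let $w_{-l}(u,\lambda)$ omit sample $l$. The output power and the LOOCV cost are
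$$P(u,\lambda)=w^HRw,\qquad \mathcal J(u,\lambda)=\frac{\sum_lu_l|x_l^Hw_{-l}|^2}{\sum_lu_l}.$$
Both are unchanged when $u$ and $\lambda$ are multiplied by a common factor. We write $P(\lambda)$ when all weights equal one.

One step of STE-CV-II [1, Algorithm 4] is
$$\begin{aligned}
u_{k,l}&=\frac{N}{L\,x_l^H\widehat R_k^{-1}x_l},\\
\rho_k&\in\arg\min_{\rho\in\mathcal S}\mathcal J(u_k,\alpha(\rho)),\qquad \alpha(\rho)=\frac{\rho}{\chi(1-\rho)},\quad \chi=\frac L{L-1},\\
\widehat R_{k+1}&=(1-\rho_k)S(u_k)+\rho_kT.
\end{aligned}\tag{3}$$
The textures cancel in $S(u_k)$ and in the numerator of $\mathcal J$, so (3) is computable from the $y_l$.

Since the interval is open, we allow any $\rho_k$ whose cost is within a factor $1+1/L$ of the infimum, except in Proposition 5. A *solution* of STE-CV-II is a pair $(\widehat R,\rho)$ that (3), with exact minimization, leaves fixed.

### C. Notation

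Whitening by $T^{-1/2}$ changes neither the algorithms nor $\mathrm{SL}$. We therefore take $T=I$, $\|s\|=1$ and $N\ge2$. The effective rank is $r=\mathrm{Tr}R/\|R\|$, computed after this whitening.

The letters $C,c$ denote positive absolute constants, and $L$ is larger than an absolute constant. We write $a\lesssim b$, or $a=\tilde O(b)$, for $|a|\le b\log^CL$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(L^{-a})$ for every fixed $a$, uniformly in $N,R,s$. We set
$$\nu_0=\log^{C_0}L,\qquad D=L^{2/3},$$
with $C_0$ sufficiently large.

For $t\in\mathbb R^L$, let $\mathrm{osc}(t)=\max_l t_l-\min_l t_l$. Weights $u$ are *balanced* if $\max_l u_l\cdot\min_l u_l=1$.

## III. Cross Validation with Perturbed Weights: Gaussian Distribution

Write $w=s-b$ with $b\perp s$. Let $f=X^Hs$, let $Z$ be the restriction of $X^H$ to $s^\perp$, and let $R_\perp$ be the compression of $R$ to $s^\perp$. Gaussian regression gives
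$$f=Z\beta+\sigma g,\qquad w^HRw=\sigma^2+\|R_\perp^{1/2}(b-\beta)\|^2,\tag{4}$$
where $g\sim\mathcal{CN}(0,I_L)$ is independent of $Z$.

Put $K=ZZ^H$, $U=\mathrm{diag}(u)$ and $G=(K+\lambda U^{-1})^{-1}$. The usual ridge identities read
$$b=Z^HGf,\qquad x_l^Hw_{-l}=(Gf)_l/G_{ll}.\tag{5}$$

For unit weights, define
$$A=\lambda(K+\lambda I)^{-1},\qquad H=X^H(XX^H+\lambda I)^{-1}X,$$
$$n=\mathrm{Tr}A,\qquad d=\mathrm{Tr}H,\qquad \nu=\frac{n^2}{\|A\|_F^2},\qquad \mathcal G=\frac{L\|Af\|^2}{n^2}.$$
These are functions of $\lambda$. The quantity $\mathcal G$ is the generalized cross-validation cost [19], and $\nu$ counts the degrees of freedom left for validation.

The matrix $A-(I-H)$ is positive semidefinite of rank at most one, and $A\preceq I$. Hence
$$n(1-\nu^{-1/2})\le L-d\le n\le\nu,\qquad \|I-H\|_F\le n/\sqrt\nu.\tag{6}$$

**Proposition 1.** There is a random variable $\eta$ with $\Pr(\eta\le x)\le6x$ such that, w.h.p., the following hold for all $\lambda>0$ and all $u$ with $\omega=\|\log u\|_\infty\le c$.

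(a) If $\nu(\lambda)\ge\nu_0$, then
$$\frac{P(u,\lambda)}{P(\lambda)}=1+O(\omega),\qquad \frac{\mathcal J(u,\lambda)}{\mathcal G(\lambda)}=1+\tilde O(\omega+\nu^{-1/2}),\qquad \frac{\mathcal G(\lambda)}{P(\lambda)}=1+\tilde O(\nu^{-1/3}).$$

(b) In all cases, $\mathcal J(u,\lambda)\gtrsim\mathcal G(\lambda)\ge\eta\sigma^2L/\nu(\lambda)$.

(c) If $\nu(\lambda)<\nu_0$, then $\mathrm{SL}_G(\lambda)\lesssim\nu_0^4/L$.

*Proof:* See Appendix A. ∎

The bounds are simultaneous in $u$, so the weights may depend on the data in any way. Parts (b) and (c) keep both LOOCV and the oracle away from the loadings at which validation is unreliable.

## IV. STE with Retuned Shrinkage: Compound Gaussian Distribution

### A. Recovery of the Textures

Define
$$Q_l(u,\lambda)=x_l^H\Big(\sum_{j\ne l}u_jx_jx_j^H+\lambda I\Big)^{-1}x_l.$$
By the matrix inversion lemma, (3) updates the weights according to
$$u_{k+1,l}\ \propto\ u_{k,l}+\frac1{Q_l(u_k,\chi\alpha(\rho_k))}.\tag{7}$$
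We will show that $Q_l$ hardly depends on $l$. Each step therefore pulls the weights of the speckles toward equality, even though $\rho_k$ changes.

**Proposition 2.** Let $m_\rho=\min\{(1-\rho)N,\ L-(1-\rho)N\}$. W.h.p., for every $\rho\in[0,1)$ with $m_\rho\ge2\nu_0$, there are balanced weights $u_l\propto1/(x_l^H\widehat R(\rho)^{-1}x_l)$ and $\lambda\ge0$ such that
$$\widehat R(\rho)\propto S(u)+\lambda I,\qquad \mathrm{osc}(\log u)\lesssim m_\rho^{-1/2},$$
$$\mathrm{SL}(\widehat R(\rho))=\mathrm{SL}_G(\lambda)\big(1+\tilde O(m_\rho^{-1/2})\big).$$
Conversely, every $\lambda>0$ with $\min\{d(\lambda),L-d(\lambda)\}\ge4\nu_0$ arises in this way, with $m_\rho$ at least half of that minimum.

*Proof:* See Appendix B. ∎

In particular, the best STE with $m_\rho\ge D$ exceeds the benchmark (1) by at most $\tilde O(L^{-1/3})$.

### B. STE-CV-III

The restriction $\rho>1-L/N$ is needed for (2) to have a solution. It is not needed for a single step of (3), and Section V shows that it can trap the iteration. We remove it, and instead exclude loadings too heavy for the textures to be identified.

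> **Algorithm 1: The STE-CV-III Estimator**
>
> 1. If $N\le D$, return Tyler's estimator as $\widehat R_k$ for all $k$.
> 2. Otherwise set $\widehat R_0=\widehat R(\bar\rho)$, where $(1-\bar\rho)N=\min(N,L/2)$.
> 3. Iterate (3), replacing $\mathcal S$ at step $k$ by
> $$\big\{\rho\in(0,1):\ \mathrm{Tr}\,[S(u_k)(S(u_k)+\alpha(\rho)T)^{-1}]\ge D\big\}.$$

**Proposition 3.** There is an absolute constant $\kappa$ with the following property. For all $L\ge\kappa$, all $N,R,T,s$, all textures and all $\gamma\in(0,1)$, with probability at least $1-\gamma$, STE-CV-III satisfies
$$\inf_{k\ge1}\mathrm{SL}(\widehat R_k)\ \ge\ \mathrm{SL}^\star\left(1-\frac{\log^\kappa L}{(\gamma L\,\mathrm{SL}^\star)^{1/3}}\right).\tag{8}$$
Consequently,
$$\mathbb E\Big[\mathrm{SL}^\star-\inf_{k\ge1}\mathrm{SL}(\widehat R_k)\Big]_+\le2L^{-1/3}\log^\kappa L.$$

*Proof:* See Appendix C. ∎

By (8), the gap also vanishes in decibels whenever $L\,\mathrm{SL}^\star$ grows faster than $\log^{3\kappa}L$.

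### C. STE-CV-II

**Proposition 4.** If $N\le L$ and $\widehat R_0=T$, then STE-CV-II satisfies (8) with the additional term $r^{-1/2}\log^\kappa L$ subtracted inside the parentheses.

*Proof:* See Appendix C. ∎

For exact convergence we ask that the oracle curve have one well-defined peak. Here $c_*>0$ is a small absolute constant.

**Assumption 1** (with parameter $\mu\in(0,1/2)$). There is $\lambda^\star$ with $\mu L\le d(\lambda^\star)\le(1-\mu)L$ and $\mathrm{SL}_G(\lambda^\star)\ge\mu$ such that, for all $\lambda>0$,
$$\log\frac{\mathrm{SL}_G(\lambda^\star)}{\mathrm{SL}_G(\lambda)}\ge\mu\min\Big\{\log^2\frac\lambda{\lambda^\star},1\Big\}-c_*\mu^3.$$

**Proposition 5.** Fix $\mu$. Outside an event of probability $O_\mu(L^{-1/4})$, Assumption 1 implies the following.

(a) STE-CV-II has a solution $(\widehat R_\infty,\rho_\infty)$, and $\rho_\infty\in\mathcal S$ minimizes its cost over all of $(0,1)$. It is the only solution with this property and with $m_\rho\ge D$.

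(b) Each step of STE-CV-III has a unique exact minimizer. With this choice, $(\widehat R_k,\rho_k)\to(\widehat R_\infty,\rho_\infty)$ geometrically.

(c) If $N\le L$ and $r\ge L^\mu$, the same holds for STE-CV-II started at $T$.

*Proof:* See Appendix D. ∎

### D. Remarks

*Remark 1:* Existence cannot hold for all data. Take $L=2$ and suppose $\mathrm{Re}(\bar f_1K_{12}f_2)<0$, which has probability $1/2$ when $R=I$. The first validation residual is $f_1-K_{12}f_2/(K_{22}+\alpha/u_2)$. Its modulus strictly decreases in $\alpha$, as does that of the second. Hence no minimizer exists for any weights.

*Remark 2:* The STE-AE cost of [1], divided by $\sum_l u_l$, equals $\mathcal G\,n^2(L-d)^{-2}(1+O(\omega))$. By (6) it satisfies Proposition 1(a) and (b). Propositions 3, 4 and 6 therefore hold for that cost as well.

*Remark 3:* Proposition 3 covers $k=1$. One STE computation and one LOOCV search already achieve (8), and the guarantee holds under any stopping rule.

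## V. An Analytical Example

We now let strong clutter, orthogonal to the look direction, mask a weaker interferer in the main lobe. Fix $\varepsilon\in(0,1/4)$ and put $M=\lceil\varepsilon L\rceil$. With $e_i$ the coordinate vectors, take $s=e_1$, $T=I$ and
$$R=I+p_J(e_1+e_2)(e_1+e_2)^H+p_C\sum_{i=3}^{M+2}e_ie_i^H.\tag{9}$$

**Proposition 6.** For $N>L$ there are powers $p_J,p_C$, depending only on $\varepsilon$ and continuously on $N/L$, such that the following holds. With probability tending to one as $L\to\infty$, uniformly in $N>L$,
$$\mathrm{SL}^\star\ge1-2\varepsilon,\qquad \sup_{\rho\in\mathcal S}\mathrm{SL}(\widehat R(\rho))\ge1-2\varepsilon,$$
while STE-CV-II started at $I$ satisfies
$$\sup_{k\ge1}\mathrm{SL}(\widehat R_k)\le\varepsilon.$$

*Proof:* See Appendix E. ∎

Here $r\ge\varepsilon L$, so the condition $N\le L$ in Proposition 4 cannot be relaxed even to $N\le L+1$. If $N/L$ tends to a finite limit above one, the condition number of (9) stays bounded, as assumed in [1].

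The cause is the lower end of $\mathcal S$. It admits only loadings too heavy to cancel the interferer. Among these, LOOCV correctly prefers the heaviest, and the next step faces the same choice.

## VI. Conclusion

A cross-validated STE can match the best loaded Gaussian beamformer without knowledge of the textures and without any condition on the CM. The published STE-CV-II does so for $N\le L$ and large effective rank, but can fail for $N>L$. A change of starting point and search interval removes the failure. When the oracle loading is nondegenerate, the modified iteration converges to a solution of the original equations.

We do not claim that the exponent $1/3$ is optimal. The published starting point with bounded effective rank is not covered, nor is the model in which thermal noise is added after the texture.

## Appendix A: Proof of Proposition 1

Put $\ell=\log^2L$. Let $\Xi$ be a standard complex Gaussian matrix with $k$ columns, and fix $B\succeq0$ and $v$. Bernstein's inequality and a net on the sphere [20] give, with failure probability $Ce^{-c\ell}$,
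$$\begin{aligned}
\|\Xi^HB\Xi-(\mathrm{Tr}B)I\|&\le C\sqrt{k+\ell}\,\|B\|_F+C(k+\ell)\|B\|,\\
\|\Xi^Hv\|^2&=\|v\|^2\big(k+O(\sqrt{k\ell}+\ell)\big).
\end{aligned}\tag{10}$$

Because $R$ is arbitrary, uniformity in $\lambda$ needs a separate argument.

**Lemma 1.** Let $p(\lambda)$ be a polynomial of degree $O(L)$ with values in a normed space. The set $\{p(\lambda)/\|p(\lambda)\|:p(\lambda)\ne0\}$ has a $\theta$-net of size $O(L^4/\theta)$ for $\theta<1$. If $\Psi$ is a random seminorm with $\mathbb E\Psi(v)\le L^2\|v\|$, then with probability at least $1-L^{-a}$ we have $\Psi(v)\le CL^{a+4}\|v\|$ on the span of $p$.

*Proof:* The real span has dimension $O(L)$. By John's theorem it carries a Euclidean norm $|\cdot|$ within a factor $O(\sqrt L)$ of $\|\cdot\|$. Each coordinate of $p/|p|$ lies in $[-1,1]$ and has $O(L)$ intervals of monotonicity. Thus $p/|p|$ consists of $O(L)$ arcs of total length $O(L^2)$, which gives the net. For the last claim, apply Markov's inequality to the sum of $\Psi$ over an orthonormal basis. ∎

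Every family below is built from resolvents of matrices of rank at most $L$. It is therefore such a polynomial divided by a positive scalar. We use the nuclear norm for positive semidefinite families and the Frobenius norm for the others.

Each random inequality below is proved conditionally on its family, and is Lipschitz in the normalized family with a constant polynomial in $L$. A union bound over the nets of Lemma 1, and over $k,l\le L$, extends it w.h.p. to all $\lambda$. The cost is an error of $L^{-10}$ times the norm of the family, which is negligible in every case. We use this without further comment.

We also use that $XV$ has the law of $X$ for an independent Haar unitary $V$. This substitution conjugates $A$ and $H$ by $V$ and rotates $Af$. Conditioning on $X$ and applying (10) gives
$$|Y_{ll}-\mathrm{Tr}Y/L|\lesssim\|Y\|_F/L\qquad\text{for }Y\in\{A,\ H,\ I-H\}.\tag{11}$$

Let $\Xi_k=R^{-1/2}[x_{L-k+1},\dots,x_L]$, and define
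$$B_k=R^{1/2}\Big(\sum_{l\le L-k}x_lx_l^H+\lambda I\Big)^{-1}R^{1/2},\qquad W_k=I+\Xi_k^HB_k\Xi_k.$$
The matrices $\Xi_k$ and $B_k$ are independent. By the Schur complement formula, $W_k^{-1}$ is the last $k\times k$ block of $I-H$.

**Lemma 2.** W.h.p., $\|B_k\|\le CL/(\nu n)$ whenever $\nu\ge\nu_0$ and $0\le k\le c\nu$.

*Proof:* Since $B_k$ increases with $k$, take $k=\lfloor c\nu\rfloor$. Truncate the eigenvalues of $I-H$ at $n/\nu$ to obtain $A'\preceq I-H$. From $\min(x,y)\ge x-x^2/(4y)$ and (6),
$$\mathrm{Tr}A'\ge n/2,\qquad \|A'\|\le n/\nu,\qquad \|A'\|_F\le n/\sqrt\nu.$$

Represent $k$ columns of $V$ as $\Gamma(\Gamma^H\Gamma)^{-1/2}$ with $\Gamma$ Gaussian. For small $c$, (10) gives $\Gamma^HA'\Gamma\succeq(n/4)I$, and $\|\Gamma\|^2\le9L$ w.h.p. Hence $\|W_k\|\le40L/n$.

Conditionally on $B_k$, its top eigenvector gives $\|W_k\|\ge k\|B_k\|/2$, and the trace of $W_k$ gives $\|W_k\|\ge\mathrm{Tr}B_k/2$. Each bound fails with probability at most $e^{-ck}$. Thus $\|W_k\|\ge(k\|B_k\|+\mathrm{Tr}B_k)/5$ for all $\lambda$, and the claim follows. ∎

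**Comparison of $\mathcal G$ and $P$.** Let $\tilde s=R^{-1/2}s$, $v=B_0\tilde s$ and $\Xi=R^{-1/2}X$. Then $P=\|v\|^2/(\tilde s^Hv)^2$ and $Af=\Xi^Hv/(\tilde s^Hv)$. We must show
$$\|\Xi^Hv\|^2=\frac{n^2}L\|v\|^2\big(1+\tilde O(\nu^{-1/3})\big).\tag{12}$$

Take $k=\lceil\nu^{2/3}\rceil$. Write $B=B_k$, $W=W_k$, $v_0=B\tilde s$, $\xi=\Xi_k^Hv_0$ and $q=1+\mathrm{Tr}B$. The matrix inversion lemma gives
$$\Xi_k^Hv=W^{-1}\xi,\qquad v=v_0-B\Xi_kW^{-1}\xi.$$

By (6) and (11), $(W^{-1})_{kk}=(n/L)(1+\tilde O(\nu^{-1/2}))$. Since $(W^{-1})_{kk}\ge1/W_{kk}\gtrsim1/q$, we have $q\gtrsim L/n$. Lemma 2 now yields
$$\|B\|\lesssim q/\nu,\qquad \|B\|_F\lesssim q/\sqrt\nu.$$
For $E=W/q-I$, (10) gives
$$\|E\|\lesssim\nu^{-1/6},\qquad |E_{kk}|\lesssim\nu^{-1/2},\qquad \|\xi\|^2=k\|v_0\|^2(1+\tilde O(\nu^{-1/3})).$$

Given $\xi$, the vector $\Xi_k\xi/\|\xi\|$ equals $\|\xi\|v_0/\|v_0\|^2$ plus a standard Gaussian vector in $v_0^\perp$. Expanding its quadratic form in $B$ gives
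$$|\xi^HE\xi|/\|\xi\|^2\lesssim(k\|B\|+\|B\|_F)/q\lesssim\nu^{-1/3}.$$
First-order expansions of $(I+E)^{-1}$ and $(I+E)^{-2}$ then show that
$$\frac1q=\frac nL(1+\tilde O(\nu^{-1/3})),\qquad \|\Xi_k^Hv\|^2=\frac k{q^2}\|v_0\|^2(1+\tilde O(\nu^{-1/3})).$$

Next,
$$\|v-v_0\|^2\le\|B\|\,\xi^HW^{-1}\xi\lesssim\frac k\nu\|v_0\|^2,$$
$$|v_0^H(v-v_0)|\le\|\Xi_k^HBv_0\|\,\|W^{-1}\xi\|\lesssim\frac k\nu\|v_0\|^2.$$
So $\|v\|^2=\|v_0\|^2(1+\tilde O(\nu^{-1/3}))$. Finally, rotation by $V$ gives $\|\Xi_k^Hv\|^2=(k/L)\|\Xi^Hv\|^2(1+\tilde O(k^{-1/2}))$. These estimates prove (12).

**Perturbed weights.** Let $B_u=R^{1/2}(S(u)+\lambda I)^{-1}R^{1/2}$, which lies between $e^{-\omega}B_0$ and $e^\omega B_0$. We have
$$B_u\tilde s-v=-B_u\Xi(U-I)\Xi^Hv,\qquad \|B_u\Xi\|^2\le C\|B_0\|.$$
Lemma 2, (12) and $n\le\nu$ give
$$\|B_u\tilde s-v\|^2\le C\omega^2(n/\nu)\|v\|^2\le C\omega^2\|v\|^2.$$
Hence $P(u,\lambda)=P(\lambda)(1+O(\omega))$.

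For every $\lambda$, the matrix $\lambda G$ lies between $e^{-\omega}A$ and $e^\omega A$. The resolvent identity gives $\|\lambda Gf-Af\|\le C\omega\|Af\|$. Substituting these facts and (11) into (5) completes (a). Since (11) always gives $A_{ll}\lesssim n/L$, the same substitution proves $\mathcal J\gtrsim\mathcal G$.

**Completion of (b).** Let $\tilde f_i$ be the coordinates of $f$ in an eigenbasis of $K$, ordered by increasing eigenvalue. Set
$$\eta=\min_j\frac1{j\sigma^2}\sum_{i\le j}|\tilde f_i|^2.$$
The corresponding eigenvalues of $A$ decrease for every $\lambda$. Summation by parts gives $\|Af\|^2\ge\eta\sigma^2\|A\|_F^2$.

Given $Z$, the variables $\tilde f_i/\sigma$ are independent with densities at most $1/\pi$. Therefore
$$\Pr(\eta\le x)\le\sum_{j\ge1}\frac{(jx)^j}{j!}\le\sum_{j\ge1}(ex)^j\le6x\qquad(x\le1/6).$$

**Proof of (c).** Suppose some $\lambda$ has $\nu(\lambda)<\nu_0$. The function $n$ increases continuously to $L$, and $n\le\nu$. So there are $\lambda_0<\lambda_1$ with $n(\lambda_0)=\nu_0$ and $n(\lambda_1)=\nu_0^2$, and every such $\lambda$ is below $\lambda_0$.

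If $K\succeq\lambda_1I$, then $\nu(\lambda)\ge\nu(\lambda_1)/4>\nu_0$, a contradiction. Hence $\|A(\lambda_1)\|\ge1/2$, and $\nu_1=\nu(\lambda_1)$ lies in $[\nu_0^2,4\nu_0^4]$.

Let $F(\lambda)=R_\perp^{1/2}Z^H(K+\lambda I)^{-1}$, and let $F_{-l}$ be the same matrix without sample $l$. Block inversion gives
$$(A^2)_{ll}/A_{ll}^2=1+\|F_{-l}^Hg_l\|^2,$$
where $g_l$ is standard Gaussian and independent of $F_{-l}$. By (10) and (11), some $l$ has $\|F_{-l}(\lambda_1)\|_F^2\gtrsim L/\nu_1$. Lemma 2 and exchangeability give $\|F_{-l}(\lambda_1)\|^2\le CL/(\nu_1\nu_0^2)$.

After a zero column is inserted, $F_{-l}$ differs from $F$ by a matrix of rank at most one. Also, $FF^H$ decreases with $\lambda$. For $C_0$ large, it follows that
$$\sum_{i>3\nu_0}s_i^2(F(\lambda))\gtrsim L/\nu_0^4\qquad(\lambda\le\lambda_1),$$
where $s_i$ denotes the singular values in decreasing order.

At most $2\nu_0$ eigenvalues of $K$ are at most $\lambda_0$. Let $\Pi$ project onto the orthogonal complement of the images of their eigenvectors under $R_\perp^{1/2}Z^H$. For $\lambda\le\lambda_0$,
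$$\|\Pi F(\lambda)\|\le2\|F(\lambda_0)\|\le L,\qquad \sum_{i>\nu_0}s_i^2(\Pi F(\lambda))\gtrsim L/\nu_0^4.$$

These are properties of $Z$, on which we now condition. By (4),
$$P(\lambda)/\sigma^2\ge\|a(\lambda)+\Pi F(\lambda)g\|^2$$
for a rational vector $a(\lambda)$ determined by $Z$. By Anderson's inequality, setting $a=0$ can only increase the probability of a small value. Truncate the singular values at the one of index $\lfloor\nu_0\rfloor$ and apply Bernstein's inequality. This gives $P(\lambda)/\sigma^2\gtrsim L/\nu_0^4$ with failure probability $e^{-c\nu_0}$.

Lemma 1 makes the bound uniform where $\|a(\lambda)\|\le L^3$. Elsewhere it follows from $\|g\|\le L$. ∎

## Appendix B: Proof of Proposition 2

The leave-one-out form of the weights is used in [9]. The contraction below adapts the row-overlap idea of [11] to shrinkage and to all loadings at once.

Let $\bar d=\mathrm{Tr}H/\|H\|$. Clearly $\bar d\ge d$. Concavity of $x/(x+\lambda)$ also gives
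$$\bar d\ge\|X\|_F^2/\|X\|^2\ge c\min(r,L)\quad\text{w.h.p.}\tag{13}$$
For $u=e^t$, let $\Theta_l$ be the vector with entries $-\partial\log Q_l/\partial t_j$.

**Lemma 3.** W.h.p., for all $\lambda$ and all $\|t\|_\infty\le c$, the vectors $\Theta_l$ are nonnegative, $\|\Theta_l\|_1\le1$, and $\|\Theta_l-\Theta_{l'}\|_1\le1.96$. If also $u$ is balanced and $\nu,\bar d\ge\nu_0$, then
$$\mathrm{osc}(\log Q(u,\lambda))\le\tilde O(\nu^{-1/2}+\bar d^{-1/2})+0.98\,\mathrm{osc}(t).\tag{14}$$

*Proof:* Let $Y_l=(\sum_{j\ne l}u_jx_jx_j^H+\lambda I)^{-1}$. The $l$th entry of $\Theta_l$ is zero. The others are the squared moduli of the entries of
$$\theta_l(t)=U_{-l}^{1/2}X_{-l}^HY_lx_l/\sqrt{Q_l},$$
a vector of norm at most one. Since $Y_l(0)^{-1/2}Y_l(t)Y_l(0)^{-1/2}=I+O(\|t\|_\infty)$, we have $\|\theta_l(t)-\theta_l(0)\|\le C\|t\|_\infty$. The same bound follows for $\|\Theta_l(t)-\Theta_l(0)\|_1$.

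At $t=0$, multiplying $X_{-l}$ on the right by a Haar unitary rotates $\theta_l$. Thus w.h.p., for all $\lambda$ and $l$, at least $3L/4$ entries of $\Theta_l$ are at least $\|\Theta_l\|_1/(20L)$. Any two rows share $L/2$ such indices, so
$$\sum_j\min(\Theta_{lj},\Theta_{l'j})\ge\tfrac1{40}\min(\|\Theta_l\|_1,\|\Theta_{l'}\|_1).$$
Hence $\|\Theta_l-\Theta_{l'}\|_1\le1.95$ at $t=0$, and at most $1.96$ for small $t$.

At $t=0$ we have $Q_l=H_{ll}/(1-H_{ll})$, so (6) and (11) give the first term of (14). Integrate along the segment from $0$ to $t$ and use $\|t\|_\infty=\mathrm{osc}(t)/2$. ∎

When $N<L$, Lemma 3 and Proposition 1(a) extend to $\lambda=0$ by continuity.

Let $\mathcal K_\delta=\{t:\sum_lt_l=0,\ \mathrm{osc}(t)\le\delta\}$. For $t\in\mathcal K_\delta$, let $u\propto e^t$ be balanced. Choose $\lambda\ge0$ so that
$$\mathrm{Tr}\,[S(u)(S(u)+\lambda I)^{-1}]=(1-\rho)N.\tag{15}$$
This $\lambda$ is continuous in $t$. For small $\delta$, both $d(\lambda)$ and $L-d(\lambda)$ are at least $m_\rho/2$.

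Map $t$ to the centered vector $-\log Q(u,\lambda)$. By (6) and (14), this maps $\mathcal K_\delta$ into itself for a suitable $\delta=\tilde O(m_\rho^{-1/2})$. Brouwer's theorem gives a fixed point.

There $u_lQ_l$ is constant in $l$. The leverages $u_lx_l^H(S(u)+\lambda I)^{-1}x_l$ are then equal, and by (15) their value is $(1-\rho)N/L$. Substitution shows that $(\rho/\lambda)(S(u)+\lambda I)$ solves (2). For $\rho=\lambda=0$, $S(u)$ does. Uniqueness identifies this solution with the STE, and Proposition 1(a) gives its performance.

For the converse, hold $\lambda$ fixed in the same argument and define $\rho$ by (15) at the fixed point. ∎

## Appendix C: Proof of Propositions 3 and 4

Put $m=\gamma L\,\mathrm{SL}^\star$ and $P^\star=\sigma^2/\mathrm{SL}^\star$. The claims are trivial unless $m\ge\log^{3\kappa}L$ and, in Proposition 4, $r\ge\log^{2\kappa}L$. In particular we may assume $\gamma\ge1/L$. Then, with probability at least $1-\gamma$, all the w.h.p. events hold and $\eta\ge\gamma/12$. The constant $\kappa$ is chosen last.

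**The comparison loading.** Choose $\lambda^\star$ with $P(\lambda^\star)\le(1+1/L)P^\star$. Proposition 1(c) gives $\nu(\lambda^\star)\ge\nu_0$. Parts (a) and (b) then give $\nu(\lambda^\star)\ge cm$ and
$$\mathcal G(\lambda^\star)\le P^\star(1+\tilde O(m^{-1/3})).$$

**The induction.** Set $D'=D$ for STE-CV-III with $N>D$, and $D'=\min(r,L)$ for STE-CV-II. We show that, for a large constant $C_1$,
$$\mathrm{osc}(\log u_k)\le\delta=(m^{-1/2}+D'^{-1/2})\log^{C_1}L\qquad\text{for all }k.$$
For $k=0$ this follows from Proposition 2 in the first case. In the second it follows from $\|x_l\|^2=\mathrm{Tr}R\,(1+\tilde O(r^{-1/2}))$.

Assume the bound at step $k$. Rescale $u_k$ and the loadings together so that $u_k$ is balanced.

For STE-CV-II with $N\le L$, the loading $\lambda^\star$ is admissible. If it is not admissible for STE-CV-III, let $\lambda'<\lambda^\star$ be the largest admissible loading. Then $d(\lambda')\le2D$, so $\nu(\lambda')\ge n(\lambda')\ge L-2D$. Since $\|Af\|$ increases with $\lambda$,
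$$\mathcal G(\lambda')\le(1-2D/L)^{-2}\,\mathcal G(\lambda^\star).$$

In all cases, the selected loading $\alpha_k$ therefore satisfies
$$\mathcal J(u_k,\alpha_k)\le P^\star(1+\tilde O(m^{-1/3}+\delta))\le2P^\star.$$
Proposition 1(b) gives $\nu(\alpha_k)\gtrsim m$, with a logarithmic exponent independent of $C_1$. Apply Proposition 1(a), absorbing the factor $\chi$ into the weights:
$$P(u_k,\chi\alpha_k)\le P^\star(1+\tilde O(m^{-1/3}+\delta)).$$
This is the required bound for $\widehat R_{k+1}$.

At the loading $\chi\alpha_k$ we have $\nu\gtrsim m$. We also have $\bar d\ge cD'$, by the search constraint or by (13). For $C_1$ large, (14) gives $\mathrm{osc}(\log Q)\le\delta$. The ratio of largest to smallest entry of a sum of two positive vectors is at most the larger of their two ratios. Hence (7) gives $\mathrm{osc}(\log u_{k+1})\le\delta$.

**The case $N\le D$ of STE-CV-III.** By Kantorovich's inequality, it suffices to show that $R^{-1/2}\widehat R(0)R^{-1/2}$ has condition number $1+\tilde O(L^{-1/6})$. For $N\ge L^{1/3}$, this follows from Proposition 2 and (10).

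For $N<L^{1/3}$ we use the standard convexity argument [13], [14]. Let $p_l$ be the direction of $R^{-1/2}x_l$. For traceless Hermitian $E$ with $\|E\|_F=1$, put
$$\phi_E(x)=\frac NL\sum_l\log(p_l^He^{xE}p_l).$$
Hoeffding's inequality in Hilbert space gives $\sup_E|\phi_E'(0)|\lesssim N/\sqrt L$.

The form $E\mapsto\phi_E''(0)$ is an average of $L$ i.i.d. nonnegative quadratic forms, each bounded by $N$, with mean $N/(N+1)$. The matrix Chernoff bound [21] gives $\inf_E\phi_E''(0)\ge1/2$, with failure probability at most $N^2e^{-cL/N}$.

Each term of $\phi_E''(x)$ is a variance under an exponential tilt, so $\phi_E''(x)\ge e^{-2x}\phi_E''(0)$ for $x\ge0$. The objective thus has a local minimizer $xE$ with $x\lesssim N/\sqrt L\le L^{-1/6}$. At this critical point, $e^{-xE}$ solves Tyler's equation for the $p_l$. This proves the condition number bound.

The expectation bound follows by integrating $\gamma^{-1/3}$ over $(0,1)$. ∎

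## Appendix D: Proof of Proposition 5

Take $L$ large in terms of $\mu$, and work on the w.h.p. events together with $\eta\ge L^{-1/4}$. Let $\delta=L^{-\mu/4}$ and $x^\star=\log\lambda^\star$. The centered initial log-weights in (b) and (c) lie in $\mathcal K_\delta$. For $t\in\mathcal K_\delta$, put
$$\phi(t,x)=\log\mathcal J(e^t,e^x).$$

**The search has a unique, stable minimizer.** Where $\nu(e^x)\ge\sqrt L$, Proposition 1(a) gives $\phi(t,x)=\log P(e^x)+o(1)$ uniformly. This range contains $|x-x^\star|\le1$. Elsewhere, Proposition 1(b) gives $\mathcal J\gtrsim\sigma^2L^{1/4}$, which is far above $P(\lambda^\star)\le\sigma^2/\mu$.

Let $\Lambda=e^xU^{-1}$. A derivative of $G$ of order at most three, in directions of sup-norm one, is a bounded sum of products
$$G\Lambda D_1G\cdots\Lambda D_jG$$
with bounded diagonal $D_i$. We have $\Lambda^{1/2}G\Lambda^{1/2}\preceq I$, and $\Lambda$ has bounded condition number. Such a product therefore has $(l,l)$ entry $O(G_{ll})$ and maps $f$ to a vector of norm $O(\|Gf\|)$.

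For $|x-x^\star|\le1$, the $G_{ll}$ are comparable to one another by (11). By (5), the derivatives of $\phi$ up to order three are bounded there by an absolute constant $C_2\ge1$.

Set $h=\mu/(4C_2)$, and fix $c_*$ so that $c_*\mu^3\le\mu h^2/8$. Assumption 1 implies
$$\phi(t,x^\star+h)+\phi(t,x^\star-h)-2\phi(t,x^\star)\ge\tfrac32\mu h^2.$$
Hence $\partial_x^2\phi\ge\mu$ on $[x^\star-h,x^\star+h]$. Assumption 1 also gives $\phi(t,x)>\phi(t,x^\star)$ for $|x-x^\star|\ge h$. There is thus a unique global minimizer $x(t)$. By the implicit function theorem, it is $C/\mu$-Lipschitz in $\|t\|_\infty$. It is admissible in both (b) and (c).

**The weights contract.** By (7), the new log-weights are $\Phi(t,x(t))$ up to a constant, where
$$\Phi_l(t,x)=\log\big(e^{t_l}+1/Q_l(e^t,\chi e^x)\big).$$
As in Appendix C, $\mathrm{osc}(\Phi)\le\delta$ for $|x-x^\star|\le1$. After centering, the update therefore maps $\mathcal K_\delta$ into itself.

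Let $h_l=u_lQ_l/(1+u_lQ_l)$. By (11), $1-h_l\ge\mu/10$. The $l$th row of $\partial_t\Phi$ is $h_le_l+(1-h_l)\Theta_l$. By Lemma 3, any two rows differ by at most $2-\mu/250$ in the $1$-norm.

Each difference $\Phi_l-\Phi_{l'}$ is bounded by $\delta$ and has a bounded second derivative in $x$. Hence $\mathrm{osc}(\partial_x\Phi)=O(\sqrt\delta)$ at $x(t)$. Homogeneity gives $\partial_t\Phi\,\mathbf1=\mathbf1-\partial_x\Phi$.

Write a centered direction $\xi$ as $\xi'+a\mathbf1$, with $\|\xi'\|_\infty=\mathrm{osc}(\xi)/2$ and $|a|\le\mathrm{osc}(\xi)$. The derivative of the update in direction $\xi$ has oscillation at most
$$\big(1-\mu/500+O(\sqrt\delta/\mu)\big)\,\mathrm{osc}(\xi).$$
The update is thus a contraction on the convex set $\mathcal K_\delta$. Its iterates converge geometrically to its unique fixed point. Since $\Phi_l=t_l-\log h_l$, the leverages there have a common value $d_\infty/L$. The limiting loading is positive, so $0<d_\infty<\min(N,L)$.

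**The scale converges.** Write $\widehat R_{k+1}=\rho_k(I+S(z_k))$, where $z_k=u_k/(\chi\alpha(\rho_k))$. The vectors $z_k$ converge geometrically by the preceding step. From (3),
$$\frac1{\rho_{k+1}}=1+\frac{\theta_k}{\rho_k},\qquad \theta_k=\frac LN\,\frac{h_{k,l}\,z_{k+1,l}}{z_{k,l}}\ \longrightarrow\ \frac{d_\infty}N<1.$$
Consequently $\rho_k\to\rho_\infty=1-d_\infty/N\in\mathcal S$ geometrically, and $\widehat R_k$ converges geometrically as well. The limit solves (2), and $\rho_\infty$ minimizes its cost over $(0,1)$.

Finally, take any solution with the properties in (a). Proposition 2 places its centered log-weights in $\mathcal K_\delta$. They are a fixed point of the same contraction, which proves uniqueness. ∎

## Appendix E: Proof of Proposition 6

Let $c_N=N/L$. We first choose $p_J=(Cc_N/\varepsilon)^8$ and then choose $p_C$ much larger. In (4), $1\le\sigma^2\le2$, and $\beta$ is a multiple of $e_2$ with $\|\beta\|\le1$.

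Write $Z=[\Gamma_1R_1^{1/2},\Gamma_2]$, where $\Gamma_1,\Gamma_2$ are standard Gaussian, $\Gamma_1$ has $M+1$ columns, and $R_1\succeq p_JI$. Let $\tilde K$ be the contribution of the $M$ clutter coordinates to $K$. Standard Gaussian norm and singular value bounds give, with probability tending to one:

- $\Gamma_1^H\Gamma_1\succeq(L/5)I$ and $\|\Gamma_2\|^2\le9N$;
- $\|X\|^2\le8p_CL$ and $\min_l\|x_l\|^2\ge Mp_C/2$;
- $\sigma^2\|g\|^2\le3L$;
- $\|f\|^2$ and $\|K-\tilde K\|$ are at most $C(p_J+c_N)L$.

**The oracles.** Take unit weights and $\lambda=Lp_J^{1/4}$. Comparing the ridge objective at $b$ and at $\beta$ gives
$$\|f-Zb\|^2+\lambda\|b\|^2\le2\lambda.$$
Split $b=(b_1,b_2)$ according to the blocks of $Z$. The normal equations $Z^H(f-Zb)=\lambda b$ give
$$\|b_2\|=O(\sqrt{c_N}\,p_J^{-1/8}),\qquad R_1^{1/2}(b_1-\beta_1)=\sigma\Gamma_1^+g+O(c_Np_J^{-1/8}).$$
The variable $\|\Gamma_1^+g\|^2$ is a ratio of independent Gamma variables with shapes $M+1$ and $L-M$ [3]. It tends to $\varepsilon/(1-\varepsilon)$ in probability. Hence $\mathrm{SL}_G(\lambda)\ge1-3\varepsilon/2$.

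Moreover, $M/2\le d(\lambda)\le M+2+2Np_J^{-1/4}\le L/2$. The converse in Proposition 2 gives an STE with the same performance up to $o(1)$.

**The trap.** We show by induction that
$$\widehat R_k\preceq10I,\qquad \mathrm{osc}(\log u_k)\le L^{-1/4}.$$
This holds for $k=0$ because $r\ge M$.

Under the hypothesis, $u_{k,l}\le20c_N/(\varepsilon Lp_C)$. Every $\rho\in\mathcal S$ has $\alpha(\rho)\ge(c_N-1)/2$. After the weights are balanced, every admissible loading therefore satisfies
$$\lambda\ge\varepsilon(1-1/c_N)\,p_CL/40.\tag{16}$$

The ridge objective gives $\lambda\|b\|^2\le\sum_lu_l|f_l|^2$. For large $p_C$, (16) forces $\|b\|\le1/2$. The output power is then at least $p_J/4$, so
$$\mathrm{SL}(\widehat R_{k+1})\le8/p_J\le\varepsilon.$$

It remains to locate the selected loading. Put $\tilde A=\lambda(\tilde K+\lambda I)^{-1}$. Given $\varepsilon'>0$, we can choose $p_C$ so large that (16) implies
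$$\|A-\tilde A\|\le\|K-\tilde K\|/\lambda\le\varepsilon'.$$
The vector $f\sim\mathcal{CN}(0,(1+p_J)I)$ is independent of $\tilde K$, and $\mathrm{Tr}\tilde A\ge L-M$. By (10), Lemma 1 and Proposition 1(a), uniformly over the admissible loadings,
$$\frac{\mathcal J(u_k,\lambda)}{1+p_J}=\frac{L\,\mathrm{Tr}\tilde A^2}{(\mathrm{Tr}\tilde A)^2}+O(\varepsilon')+o(1).$$

The fraction on the right tends to $1$ as $\lambda\to\infty$. If $\lambda\le p_CL$, then $\tilde A$ has $L-M$ eigenvalues equal to $1$ and $M$ eigenvalues at most $5/6$. The fraction is then at least $1+\varepsilon/50$. Taking $\varepsilon'$ to be a small multiple of $\varepsilon$ shows that the selected loading exceeds $p_CL$.

It follows that $\widehat R_{k+1}=\rho_k(I+S(u_k)/(\chi\lambda))\preceq10I$. Since $\nu\ge L/2$ and $\bar d\ge c\varepsilon L$, (7) and (14) preserve the oscillation bound. This completes the induction. ∎

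## References

[1] L. Xie, Z. He, J. Tong, J. Li, and J. Xi, "Cross-validated tuning of shrinkage factors for MVDR beamforming based on regularized covariance matrix estimation," arXiv:2104.01909, 2021.

[2] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, vol. 57, 1969.

[3] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, 1974.

[4] X. Mestre and M. A. Lagunas, "Finite sample size effect on minimum variance beamformers: Optimum diagonal loading factor for large arrays," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[5] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

[6] Y. Sun, P. Babu, and D. P. Palomar, "Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms," *IEEE Trans. Signal Process.*, vol. 62, 2014.

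[7] E. Ollila and D. E. Tyler, "Regularized M-estimators of scatter matrix," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[8] M. Yi and D. Tyler, "Robust regularized covariance matrix estimation: Well-posedness and convergent algorithm," arXiv:2603.27487, 2026.

[9] R. Couillet and M. McKay, "Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators," *J. Multivariate Anal.*, vol. 131, 2014.

[10] L. Yang, R. Couillet, and M. R. McKay, "A robust statistics approach to minimum variance portfolio optimization," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[11] T. Zhang, X. Cheng, and A. Singer, "Marčenko–Pastur law for Tyler's M-estimator," *J. Multivariate Anal.*, vol. 149, 2016.

[12] E. Romanov, G. Kur, and B. Nadler, "Tyler's and Maronna's M-estimators: Non-asymptotic concentration results," arXiv:2206.10167, 2022.

[13] I. Soloveychik and A. Wiesel, "Performance analysis of Tyler's covariance estimator," *IEEE Trans. Signal Process.*, vol. 63, 2015.

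[14] C. Franks and A. Moitra, "Rigorous guarantees for Tyler's M-estimator via quantum expansion," in *Proc. COLT*, 2020.

[15] P. Patil, Y. Wei, A. Rinaldo, and R. J. Tibshirani, "Uniform consistency of cross-validation estimators for high-dimensional ridge regression," in *Proc. AISTATS*, 2021.

[16] C. Cheng and A. Montanari, "Dimension free ridge regression," *Ann. Statist.*, vol. 52, 2024.

[17] T. Misiakiewicz and B. Saeed, "A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator," arXiv:2403.08938, 2024.

[18] F. Pascal, Y. Chitour, J.-P. Ovarlez, P. Forster, and P. Larzabal, "Covariance structure maximum-likelihood estimates in compound Gaussian noise: Existence and algorithm analysis," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[19] G. H. Golub, M. Heath, and G. Wahba, "Generalized cross-validation as a method for choosing a good ridge parameter," *Technometrics*, vol. 21, 1979.

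[20] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
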